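# The Hidden Symmetries of Globally Optimal Generalized Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gautier, Nguyen and Hein found a class of neural networks whose training problem has a unique, efficiently computable optimum. They noticed that uniqueness forces weight matrices of rank one if all hidden units have the same activation, and they therefore gave each unit its own exponent. We ask which degeneracies survive this remedy. For every dataset, the answer is given by colour refinement (the one-dimensional Weisfeiler–Leman algorithm), run on the features, samples and classes. Weights of the same colour always coincide, even if the data have no symmetry. For almost all hyperparameters, the remaining weights are algebraically independent. This determines the ranks of the trained weight matrices, and it holds at every depth. We also find the limiting predictions for large output weights. The main tool is a consequence of the Ax–Schanuel theorem for fixed point equations with variable exponents.

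## 1 Introduction

A guarantee of global optimality says that training finds the best weights, but not what these weights look like. The second question is especially relevant for the generalized polynomial networks of Gautier, Nguyen and Hein [7]. Their optimum is unique, so a random initialization cannot break any symmetry. The authors observe that identical hidden units lead to a trivial classifier, and they use distinct exponents to avoid this. Whether distinct exponents suffice is not examined in [7], nor, to our knowledge, in later work.

Two lines of research are close to our answer. The first uses colour refinement to compress linear programs [9], convex quadratic programs [12] and smooth convex programs [15]. It shows that some optimum is constant on the colour classes. The easy half of our main theorem is of this type.

The second shows that message passing networks are bounded by colour refinement and attain this bound for suitable weights [13, 14], even with one-dimensional features [1, 6]. Transcendence arguments appear in this context in [10] and, using Schanuel's conjecture, in [11]. In these results the weights are chosen freely, and the rounds of refinement are simulated one after another.

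In our setting the network is an ordinary feedforward network, and training determines its weights. With $n_1$ hidden units there are only $n_1+5$ hyperparameters, however many weights there are. Since the weights solve a fixed point equation, there is no first round at which to start an induction. We treat all equations at once with Ax's theorem [2]. The result is unconditional and stronger than separation of colours: generically, the trained weights satisfy no polynomial relation beyond the equalities forced by colour refinement.

## 2 Main result

We begin with one hidden layer and treat deeper networks in Section 4.1. Let $X\in\mathbb R_+^{n\times d}$ have the training inputs $x^1,\dots,x^n$ as rows. We assume throughout that $X$ has no zero row or column. The labels are $y_i\in[K]$ with $K\ge2$, and $Y_{ir}$ is $1$ if $y_i=r$ and $0$ otherwise. The network of [7] and its class probabilities are

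$$f_r(x)=\sum_{l=1}^{n_1}w_{rl}\Big(\sum_{j=1}^du_{lj}x_j\Big)^{\alpha_l},\qquad \pi_{ir}=\frac{e^{f_r(x^i)}}{\sum_{r'}e^{f_{r'}(x^i)}}.$$

Training maximizes

$$\Phi(w,u)=\frac1n\sum_{i}\Big[\log\pi_{iy_i}+\sum_rf_r(x^i)\Big]+\epsilon\Big(\sum_{r,l}w_{rl}+\sum_{l,j}u_{lj}\Big)\tag{1}$$

over the set $S_+$ of nonnegative weights with $\|w_r\|_{p_w}=\rho_w$ for all $r$ and $\|u\|_{p_u}=\rho_u$. Norms and powers are taken entrywise. The hyperparameters are

$$\theta=(\alpha,p_w,p_u,\rho_w,\rho_u,\epsilon)\in(1,\infty)^{n_1+2}\times(0,\infty)^3 .$$

The nonlinear spectral method iterates the map $G$ which replaces $w_r$ by $(\nabla_{w_r}\Phi)^{1/(p_w-1)}$, replaces $u$ by $(\nabla_u\Phi)^{1/(p_u-1)}$, and rescales each of these blocks to its sphere.

Put $\rho_x=\max_i\|x^i\|_1$, $\xi_1=\rho_w\sum_l(\rho_u\rho_x)^{\alpha_l}$ and $\xi_2=\rho_w\sum_l\alpha_l(\rho_u\rho_x)^{\alpha_l}$. Let $\Omega$ be the set of $\theta$ for which the $(K+1)\times(K+1)$ matrix

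$$A=\begin{pmatrix}\frac{4\xi_1}{p_w-1}\mathbf 1\mathbf 1^T&\frac{4\xi_2+2\|\alpha\|_\infty}{p_w-1}\mathbf 1\\[3pt] \frac{4\xi_1+2}{p_u-1}\mathbf 1^T&\frac{4\xi_2+2\|\alpha\|_\infty-2}{p_u-1}\end{pmatrix}$$

has spectral radius less than one. For $\theta\in\Omega$, the following is proved in [7, Theorems 1, 3, 4 and Lemma 4]. Problem (1) has a unique maximizer $(w^*,u^*)$. It is the only positive fixed point of $G$, and the iteration converges to it from every positive point of $S_+$. In logarithmic coordinates, the Jacobian of $G$ at this point has norm less than one in a suitable weighted norm.

**Colours.** Consider partitions of the features $[d]$, the samples $[n]$ and the classes $[K]$, with parts denoted by $D$, $P$ and $R$. They are *equitable* if every block $X_{P\times D}$ and every block $Y_{P\times R}$ has constant row sums and constant column sums.

There is a coarsest equitable triple. Colour refinement finds it by starting from the three trivial partitions and splitting parts according to these sums until nothing changes [9]. We call its parts *colours*, and write $d_c$ and $K_c$ for the numbers of feature colours and class colours.

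**Theorem 1.** *Let $n_1\ge2$.*

*(a) For every $\theta\in\Omega$, the weight $u^*_{lj}$ depends on $j$ only through its colour $D$, and $w^*_{rl}$ depends on $r$ only through its colour $R$.*

*(b) For Lebesgue almost every $\theta\in\Omega$, the $n_1(d_c+K_c)$ numbers $u^*_{lD}$ and $w^*_{Rl}$ are algebraically independent over $\mathbb Q$. In particular,*

$$\operatorname{rank}u^*=\min\{n_1,d_c\},\qquad\operatorname{rank}w^*=\min\{n_1,K_c\}.$$

Hidden units with distinct exponents are linearly independent functions. Hence, generically, two classes get the same output function exactly when they have the same colour. The qualifier "almost every" is needed: if $p_u$ and $\rho_u$ are integers, the norm constraint is itself a polynomial relation.

**Which labels can be fitted?** Inside $\Omega$ the predicted probabilities always stay close to uniform (Proposition 2). To obtain confident predictions we increase $\rho_w$. The outcome is governed by the *unlabelled colours*, which are defined as above using only the blocks of $X$. Let $N$ be the number of unlabelled sample colours. For a sample $i$ of unlabelled colour $C$, let $\eta_{ir}$ be the fraction of samples in $C$ with label $r$.

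**Theorem 2.** *Let $n_1>N$, $p_w>1$ and $\epsilon>0$. For almost every $(\alpha,p_u,\rho_u)$ with $1/p_w+\|\alpha\|_\infty/p_u<1$, every choice of global maximizers of (1) satisfies*

$$\lim_{\rho_w\to\infty}\pi_{ir}=\eta_{ir}\qquad\text{for all }i\in[n],\ r\in[K].$$

*Thus the training loss converges to the empirical conditional entropy of the label given the unlabelled colour. It tends to zero if and only if the labels are constant on these colours.*

The inequality on the exponents holds for the explicit choice in [7, Eq. (4)]. The limit leaves $\Omega$, so Theorem 2 describes the optimum without asserting that the iteration converges to it.

**Proof strategy.** We regard the trained weights as analytic functions of $\theta$. Section 3 shows that, for fixed point equations built from powers and exponentials, all algebraic relations come from multiplicative ones. Section 4 excludes multiplicative relations by treating $\epsilon$ as an indeterminate and comparing zeros and poles. It then follows that the pattern of identical weights is an equitable partition, which must be the coarsest one.

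## 3 From fixed point equations to algebraic independence

In this section $U\subset\mathbb R^k$ is any connected open set, with coordinates $\theta$. All fields are subfields of the fraction field of the real analytic functions on $U$. Two functions are *proportional* if their ratio is constant.

Let $\omega_1,\dots,\omega_m$ be analytic on $U$ and linearly independent over $\mathbb Q$ modulo constants. Ax's theorem [2, Theorem 3] states that

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\omega,e^\omega)\ge m+\operatorname{rank}(\partial\omega/\partial\theta).$$

If the rank is $k-t$, we can append $t$ coordinate functions to raise it to $k$. The enlarged family is still independent modulo constants, and the bound becomes $m+t+k$. Discarding the $t$ new exponentials gives

$$\operatorname{trdeg}_{\mathbb R(\theta)}\mathbb R(\theta,\omega,e^\omega)\ge m.\tag{2}$$

The next lemma compares linear dimension over $\mathbb Q$ with linear dimension over a field of exponents. Bays, Kirby and Wilkie [4] use this comparison for generic real powers. For a fixed point system the resulting inequality turns out to be an equality.

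Let $z_1,\dots,z_M$ be positive analytic functions on $U$, called *nodes*. Put $F=\mathbb R(\theta,z)$, and let $F_+$ be the set of positive analytic functions in $F$. A *monomial* is a function $c\prod_\nu z_\nu^{q_\nu}$ with $c>0$ and $q_\nu\in\mathbb Q$.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_m\in\mathbb R(\theta)$ have no poles on $U$ and be algebraically independent over $\mathbb Q$. Suppose that each node satisfies either $\log z_\nu\in F$, or $z_\nu=\tilde z_\nu^{\lambda_j}$ for some $j$ and some $\tilde z_\nu\in F_+$. Then:*

*(i) Pairwise non-proportional monomials are linearly independent over $\mathbb R(\theta)$.*

*(ii) If $g_1,\dots,g_m\in F_+$ and $\sum_j\lambda_j\log g_j\in F$, then every $g_j$ is a monomial.*

*Proof.* We take spans over $\mathbb Q$ modulo constants. Among the $\log z_\nu$, choose a basis $\omega=(\omega_1,\dots,\omega_a)$ of their span. Extend it to a basis of the span of all $\log z_\nu$, $\log\tilde z_\nu$ and $\log g_j$ by functions $\omega'=(\omega'_1,\dots,\omega'_b)$ from this list. For (i), take $g_j=1$.

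The hypothesis on the nodes gives

$$\omega=\Lambda(B\omega+B'\omega')+\varphi,$$

where $B,B'$ are rational matrices, $\Lambda$ is diagonal with entries in $\{0,\lambda_1,\dots,\lambda_m\}$, and $\varphi\in F^a$. The determinant of $I-\Lambda B$ is a polynomial in $\lambda$ over $\mathbb Q$ with constant term one, so it is nonzero. Hence

$$\omega-L(\lambda)\omega'\in F^a,\qquad L(\lambda)=(I-\Lambda B)^{-1}\Lambda B'.\tag{3}$$

As a matrix of rational functions in indeterminates $\lambda$, $L$ is regular at the origin and vanishes there.

By (3), the field $F(\omega')$ contains $\omega$, $\omega'$ and their exponentials. By (2), its transcendence degree over $\mathbb R(\theta)$ is at least $a+b$. It is also algebraic over $\mathbb R(\theta,e^\omega,\omega')$. Therefore the $a+b$ functions $e^\omega,\omega'$ are algebraically independent over $\mathbb R(\theta)$.

Any finite family of monomials consists of constant multiples of Laurent monomials in $e^{\omega/q}$, for some integer $q\ge1$. Non-proportional monomials have different exponent vectors. This proves (i).

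For (ii), write $\log g_j=q_j^T\omega+q_j'^T\omega'+\text{const}$ with rational vectors $q_j,q_j'$. The functions $1,\omega'_1,\dots,\omega'_b$ are linearly independent over $F$, so (3) yields

$$\sum_j\lambda_j\big(q_j^TL(\lambda)+q_j'^T\big)=0.$$

Since the $\lambda_j$ are algebraically independent, this is an identity in indeterminates. Its linear terms at the origin give $q_j'=0$ for all $j$. ∎

Our first application concerns nonlinear singular vectors in the sense of [5, 8]. For $s>0$ and $|\beta|s<1$, consider

$$v=X\zeta,\qquad\zeta=(X^Tv^\beta)^s.\tag{4}$$

In logarithmic coordinates, $\zeta\mapsto(X^T(X\zeta)^\beta)^s$ has Lipschitz constant at most $|\beta|s$ in the maximum norm. So (4) has a unique positive solution, which is analytic in $(\beta,s)$ by the implicit function theorem.

**Proposition 1.** *The vectors $\zeta$ and $v$ are constant on the unlabelled colours. For almost every $(\beta,s)$, their level sets are exactly these colours. For almost every $s$, the $N$ functions $\beta\mapsto v_C(\beta,s)^{\beta+1}$ are linearly independent on $(0,1/s)$.*

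*Proof.* The contraction preserves vectors that are constant on colours, which gives the first claim.

Apply Lemma 1 with nodes $\zeta_j,v_i^\beta$ and exponents $\beta,s$. We have $\zeta\to\mathbf 1$ as $s\to0$, and $v^\beta=\mathbf 1$ at $\beta=0$. So within each of the two families, proportional functions are equal. By Lemma 1(i), the distinct functions $\zeta_j$ are linearly independent, and so are the distinct functions $v_i^\beta$.

Group together the features with identical $\zeta_j$ and the samples with identical $v_i$. Comparing coefficients in $v=X\zeta$ and $\zeta^{1/s}=X^Tv^\beta$ shows that these partitions are equitable. They therefore refine the colours, and so coincide with them. Distinct analytic functions differ almost everywhere, which gives the second claim.

For $C\ne C'$, the function $(\beta+1)\log(v_C/v_{C'})$ cannot depend on $s$ alone. Otherwise, setting $\beta=-1$ would show that it vanishes for $s<1$, and then $v_C=v_{C'}$. Its derivative in $\beta$ is thus nonzero almost everywhere. So, for almost every $s$, the functions $v_C(\cdot,s)^{\beta+1}$ are pairwise non-proportional on $(0,1/s)$.

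Fix such an $s$ which is also transcendental. Apply Lemma 1(i) on this interval, with exponents $\beta+1,s$ and nodes $v_i^{\beta+1}$ and $\zeta_j=(\sum_iX_{ij}v_i^{\beta+1}/v_i)^s$. ∎

The ordinary singular vector does not have this separating property. If $X$ has rows $(5,0),(0,3),(0,4),(1,1)$, its leading right singular vector is constant, although the column sums differ.

## 4 Application to trained networks

Write $v_{li}=\sum_ju_{lj}X_{ij}$ and $h_{li}=v_{li}^{\alpha_l}$. Then $\partial\Phi/\partial w_{rl}=\epsilon+a_{rl}$ and $\partial\Phi/\partial u_{lj}=\epsilon+b_{lj}$, where

$$a_{rl}=\frac1n\sum_i(1+Y_{ir}-\pi_{ir})h_{li},\qquad b_{lj}=\frac{\alpha_l}n\sum_iX_{ij}\frac{h_{li}}{v_{li}}\Big[w_{y_il}+\sum_r(1-\pi_{ir})w_{rl}\Big].\tag{5}$$

*Proof of Theorem 1(a).* Suppose that $(w,u)$ is constant on colours. By the row sum conditions, $v_{li}$, $\pi_{ir}$ and $w_{y_il}$ depend on $i$ and $r$ only through their colours. By the column sum conditions and (5), the gradient is then constant on colours, and so is $G(w,u)$. Start the iteration from weights that are constant in each layer and pass to the limit. ∎

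For part (b), we evaluate all quantities at the maximizer and drop the stars. Equalities now mean identities of functions on $\Omega$. We use three facts.

*Analyticity.* The set $\Omega$ is open and is preserved by increasing $p_w,p_u$ or decreasing $\rho_w$. It is connected, because $A\to0$ as $p_w,p_u\to\infty$, locally uniformly in the other hyperparameters. By the implicit function theorem, the maximizer is analytic on $\Omega$.

*Symmetry.* Permuting the $\alpha_l$ preserves $\Omega$ and permutes the hidden units of the maximizer. So every identity remains true when the unit indices are permuted.

*The flat limit.* Let $p_w,p_u\to\infty$ with the other hyperparameters fixed. The partial derivatives of $\Phi$ stay between $\epsilon$ and a constant. The fixed point equation then gives $w_{rl}\to\rho_w$ and $u_{lj}\to\rho_u$.

Put $\hat w=w/\rho_w$ and $\hat u=u/\rho_u$. Let $\bar a_r$ be the mean of the $a_{rl}$ with weights $\hat w_{rl}$, and let $\bar b$ be the mean of the $b_{lj}$ with weights $\hat u_{lj}$. The fixed point equation and the norm constraints give

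$$\hat w_{rl}^{\,p_w}=\frac{\hat w_{rl}}{\|\hat w_r\|_1}\cdot\frac{\epsilon+a_{rl}}{\epsilon+\bar a_r},\qquad \hat u_{lj}^{\,p_u}=\frac{\hat u_{lj}}{\|\hat u\|_1}\cdot\frac{\epsilon+b_{lj}}{\epsilon+\bar b}.\tag{6}$$

Thus Lemma 1 applies with nodes $\hat w_{rl},\hat u_{lj},h_{li},e^{f_r(x^i)}$ and exponents $\alpha_1,\dots,\alpha_{n_1},1/p_w,1/p_u$.

Let $F_0$ be the field generated over $\mathbb R$ by the nodes and all hyperparameters except $\epsilon$. It contains $a_{rl},b_{lj},\bar a_r,\bar b$. Moreover, $\epsilon$ is transcendental over $F_0$: in any polynomial relation, clear denominators, collect proportional monomials and apply Lemma 1(i). Every element of $F=F_0(\epsilon)$ is therefore a rational function of $\epsilon$ over $F_0$ in a unique way. A monomial lying in $F$ has no zeros or poles, since one of its powers lies in $F_0$.

Write $r\sim r'$ if $w_{rl}=w_{r'l}$, and $j\sim j'$ if $u_{lj}=u_{lj'}$. By symmetry, these relations do not depend on $l$. From now on $R$ and $D$ denote their equivalence classes. We will show that these are the colours.

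**Lemma 2.** *We have $a_{rl}=a_{r'l'}$ if and only if $l=l'$ and $r\sim r'$. No $a_{rl}$ equals any $\bar a_{r'}$. The corresponding statements hold for $b_{lj}$ and $\bar b$.*

*Proof.* Let $l\ne l'$. Choose $\alpha_l>\alpha_{l'}$, and choose $\rho_u$ with $\rho_u\|x^i\|_1>1$ for all $i$. Near the flat limit, (5) gives

$$a_{rl}>a_{rl'}\quad\text{and}\quad b_{lj}>b_{l'j}\qquad\text{for all }r,j.\tag{7}$$

An identity $a_{rl}=a_{r'l'}$ would imply $a_{r'l}=a_{rl'}$ by symmetry. The sum of these two identities contradicts (7). Since $\bar a_{r'}$ is symmetric in the exponents, $a_{rl}=\bar a_{r'}$ would imply $a_{rl}=a_{rl'}$, which also contradicts (7).

If $a_{rl}=a_{r'l}$ for one $l$, then this holds for all $l$, and $w_r=w_{r'}$. Conversely, if $w_r=w_{r'}$, then (6) gives

$$\frac{\epsilon+a_{rl}}{\epsilon+\bar a_r}=\frac{\epsilon+a_{r'l}}{\epsilon+\bar a_{r'}}.$$

Both fractions are in lowest terms, so $a_{rl}=a_{r'l}$. The same arguments apply to $b$. ∎

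**Lemma 3.** *Let $q_{Rl},q_{lD}$ be integers and let $g_l\in F_+$. If*

$$\sum_l\alpha_l\log g_l+\sum_{R,l}q_{Rl}\log\hat w_{Rl}+\sum_{l,D}q_{lD}\log\hat u_{lD}\in F,$$

*then all these integers vanish and every $g_l$ is a monomial. In particular, the functions $w_{Rl},u_{lD}$ are algebraically independent over $\mathbb R(\theta)$.*

*Proof.* The second sum equals $\frac1{p_w}\log g$, where $g=\prod(\hat w_{Rl}^{\,p_w})^{q_{Rl}}$ lies in $F_+$ by (6). The third sum has the same form. By Lemma 1(ii), $g$ and all $g_l$ are monomials. By (6) and Lemma 2, the order of $g$ at $\epsilon=-a_{Rl}$ is $q_{Rl}$. Hence $q_{Rl}=0$, and likewise $q_{lD}=0$.

Taking $g_l=1$ shows that different products of the $\hat w_{Rl},\hat u_{lD}$ are non-proportional. The last claim follows from Lemma 1(i). ∎

Partition the samples into *groups* $Q$ according to the sums $(\sum_{j\in D}X_{ij})_D$. By Lemma 3, $v_{li}=v_{li'}$ holds exactly when $i$ and $i'$ lie in the same group. We can therefore write $v_{lQ}$, $h_{lQ}$ and $\pi_{Qr}$.

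Each $v_{lQ}/\rho_u$ is a nonzero combination of the $\hat u_{lD}$ with nonnegative coefficients. If $v_{lQ}=g\,v_{lQ'}$ for a monomial $g$, then by Lemma 1(i) some term on the left is proportional to a term on the right. Hence

$$v_{lQ}/v_{lQ'}\text{ is a monomial}\quad\Longrightarrow\quad v_{lQ}/v_{lQ'}=c\,\hat u_{lD}/\hat u_{lD'}\ \text{ for some }c>0,\ D,\ D'.\tag{8}$$

**Lemma 4.** *The functions $h_{1Q}$ are linearly independent over the field generated over $\mathbb R$ by $\theta$, the weights and the functions $e^{f_r(x^i)}$.*

*Proof.* Suppose that $h_{1Q}/h_{1Q'}=c_0Me^\varphi$, where $M$ is a product of integer powers of normalized weights and $\varphi$ is an integer combination of the $f_r(x^i)$. After clearing denominators in a linear relation, Lemma 1(i) reduces the claim to showing that this forces $Q=Q'$.

Put $g=v_{1Q}/v_{1Q'}$. By Lemma 3, $M=1$ and $g$ is a monomial. So $g=c\,\hat u_{1D}/\hat u_{1D'}$ by (8), and

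$$\alpha_1\log g=\log c_0+\varphi.$$

In particular $\log g\in F$, and Lemma 3 gives $D=D'$. Thus $g=c$. As $\rho_w\to0$ we have $\varphi\to0$, so $\alpha_1\log c=\log c_0$ for every $\alpha_1>1$. Hence $c=1$ and $Q=Q'$. ∎

*Proof of Theorem 1(b).* Partition the samples into the nonempty sets $P_{QR}=\{i\in Q:y_i\in R\}$. We claim that the parts $D$, $P_{QR}$ and $R$ are equitable. The row sum conditions hold by construction.

Let $r\sim r'$. Then $\pi_{ir}=\pi_{ir'}$, and $a_{r1}=a_{r'1}$ by Lemma 2. So (5) gives

$$\sum_Qh_{1Q}\sum_{i\in Q}(Y_{ir}-Y_{ir'})=0.\tag{9}$$

By Lemma 4, the labels $r$ and $r'$ occur equally often in each $Q$, and hence in each $P_{QR}$. This is the column sum condition for $Y$.

Let $j\sim j'$ and put $\Delta_{QR}=\sum_{i\in P_{QR}}(X_{ij}-X_{ij'})$. From $b_{1j}=b_{1j'}$, (5) and Lemma 4 we obtain, for every $Q$,

$$\sum_R\Delta_{QR}\Big[w_{R1}+\sum_r(1-\pi_{Qr})w_{r1}\Big]=0.\tag{10}$$

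In the flat limit the bracket tends to $K\rho_w$, so $\sum_R\Delta_{QR}=0$. Then (10) reduces to $\sum_R\Delta_{QR}w_{R1}=0$, and Lemma 3 gives $\Delta_{QR}=0$. This is the column sum condition for $X$.

Our partitions are therefore equitable and refine the colours. Together with part (a), this shows that the parts $D$ and $R$ are the colours.

By Lemma 3, a nonzero polynomial in the $w_{Rl},u_{lD}$ is a nonzero analytic function on $\Omega$, so it vanishes only on a null set. There are countably many polynomials over $\mathbb Q$, which proves algebraic independence almost everywhere. The rank formulas follow by considering minors. ∎

### 4.1 Networks with several hidden layers

Consider $T\ge2$ hidden layers, with

$$h^0=x,\qquad v^t=W^th^{t-1},\qquad h^t_l=(v^t_l)^{\alpha^t_l},\qquad f=wh^T,\qquad u=W^1.$$

As in [7, Section 4.1], each $W^t$ lies on a sphere with its own norm exponent and radius, and the $\epsilon$-term in (1) contains all weights.

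We first need a region in which the iteration converges. Let $m=1+\sum_{t=1}^T\prod_{t'\ge t}\|\alpha^{t'}\|_\infty$. Let $B$ be the largest output on the training set when every weight is set to the radius of its layer. Define $\Omega_T$ by requiring all $T+1$ norm exponents to exceed $1+2m(1+2B)$.

The contraction argument of [7] works on $\Omega_T$. Consider the box of positive weights bounded by their radii, and let a dot denote the derivative in logarithmic coordinates along a direction of maximum norm one. The outputs and their partial derivatives are built from nonnegative sums, products and nonnegative powers, and have degree at most $m$. So each of them satisfies $|\dot g|\le mg$.

Consequently $|\dot\pi_{ir}|\le2mB(1-\pi_{ir})$, and every partial derivative $g$ of $\Phi$ satisfies $|\dot g|\le m(1+2B)g$. Taking the power $1/(p-1)$ and normalizing multiplies this bound by at most $2/(p-1)$. Hence $G$ is a contraction of the box in logarithmic coordinates. Its fixed point is the unique maximizer, by the blockwise arguments of [7, Lemmas 1 and 2]. Analyticity, symmetry within each layer and the flat limit hold as before.

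**Theorem 3.** *Suppose that every hidden layer has at least two units. For every $\theta\in\Omega_T$, the trained matrices $u$ and $w$ are constant on colours as in Theorem 1(a). For almost every $\theta\in\Omega_T$, the numbers $u_{lD}$, $w_{Rl}$ and all entries of $W^2,\dots,W^T$ are algebraically independent over $\mathbb Q$.*

*Proof.* If $u$ and $w$ are constant on colours, all activations and all back-propagated derivatives with respect to hidden units are constant on sample colours. The first claim then follows as in Theorem 1(a).

For the second claim, take as nodes all normalized weights, all activations and all $e^{f_r(x^i)}$. The exponents are the $\alpha^t_l$ and the reciprocals of the norm exponents. Equation (6) holds in every layer.

In the flat limit, all units of a layer receive the same input. Choose the radii so that these inputs exceed one for all samples. The derivative of $\Phi$ with respect to a weight then increases strictly if a hidden unit at either end of that weight is replaced by a unit with a larger exponent. This gives (7).

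Since the exponents in each layer can be ordered arbitrarily, it also shows that the partial derivatives within an intermediate layer are pairwise distinct functions. By symmetry, none equals their weighted mean. So Lemmas 2 and 3 hold with the intermediate weights and all $\alpha_l^t$ included, and (8) holds for $v^1$.

To replace Lemma 4, we prove two statements by induction:

- $(\mathrm A_t)$ If $h^t_{1Q}/h^t_{1Q'}=h^t_{2Q}/h^t_{2Q'}$, then $Q=Q'$.
- $(\mathrm B_t)$ For $t\ge2$, no $v^t_{lQ}$ is a monomial, and $v^t_{lQ}/v^t_{lQ'}$ is a monomial only if $Q=Q'$.

Assume the identity in $(\mathrm A_1)$. Lemma 1(ii), (8) and symmetry give $v^1_{lQ}/v^1_{lQ'}=c\,\hat u_{lD}/\hat u_{lD'}$ for $l=1,2$. Take logarithms in the identity and multiply by $p_u$ to get

$$\alpha^1_1\log g_1-\alpha^1_2\log g_2\in F,\qquad g_l=(\hat u_{lD}/\hat u_{lD'})^{p_u}\in F_+.$$

So $g_1$ is a monomial. If $D\ne D'$, it has a zero at $\epsilon=-b_{1D}$, which is impossible. Thus $D=D'$ and $c^{\alpha^1_1}=c^{\alpha^1_2}$. Hence $c=1$ and $Q=Q'$.

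Next assume $(\mathrm A_{t-1})$. The sum $v^t_{lQ}=\sum_kW^t_{lk}h^{t-1}_{kQ}$ has at least two terms. Up to the common radius, they are monomials, and they are pairwise non-proportional by Lemma 3. So the sum is not a monomial, by Lemma 1(i).

If $v^t_{lQ}=g\,v^t_{lQ'}$ for a monomial $g$, Lemma 1(i) gives a permutation $\sigma$ with

$$W^t_{lk}\,h^{t-1}_{kQ}=g\,W^t_{l\sigma(k)}\,h^{t-1}_{\sigma(k)Q'}\qquad\text{for all }k.$$

Divide the equations for $k\ne k'$. By Lemma 3, the multisets $\{k,\sigma(k')\}$ and $\{k',\sigma(k)\}$ agree, so $\sigma$ is the identity. Then $h^{t-1}_{kQ}/h^{t-1}_{kQ'}=g$ for all $k$, and $(\mathrm A_{t-1})$ gives $Q=Q'$. This proves $(\mathrm B_t)$, which implies $(\mathrm A_t)$ by Lemma 1(ii).

Now suppose that $h^T_{lQ}/h^T_{l'Q'}$ is proportional to a product of integer powers of nodes other than the last-layer activations. By Lemma 1(ii), $v^T_{lQ}$ is a monomial if $l\ne l'$, and $v^T_{lQ}/v^T_{lQ'}$ is a monomial if $l=l'$. So $(l,Q)=(l',Q')$ by $(\mathrm B_T)$. Hence the $h^T_{lQ}$ are linearly independent over the field $F_1$ generated over $\mathbb R$ by $\theta$ and the other nodes.

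Equation (9) holds with $h^T_{1Q}$ in place of $h_{1Q}$. Moreover,

$$b_{1j}-b_{1j'}=\frac1n\sum_{l,Q}h^T_{lQ}\,J_{lQ}\sum_R\Delta_{QR}\Big[w_{Rl}+\sum_r(1-\pi_{Qr})w_{rl}\Big],$$

where $J_{lQ}$ is $\partial\log h^T_l/\partial v^1_1$ evaluated on the group $Q$. It is positive and belongs to $F_1$. So (10) holds for $j\sim j'$, and the proof ends as for Theorem 1(b). ∎

### 4.2 Large output weights

We return to one hidden layer. First we show why a small training loss requires leaving $\Omega$.

**Proposition 2.** *For $\theta\in\Omega$, the trained network satisfies $|f_r(x^i)-f_{r'}(x^i)|\le\log4/(2K-1)$ for all $i,r,r'$. For $K=2$, every $\pi_{ir}$ lies between $0.38$ and $0.62$.*

*Proof.* Let $\mu$ be the largest of these differences. The coefficients $1+Y_{ir}-\pi_{ir}$ in (5) lie in $[1/(1+e^\mu),2]$. Hence $\nabla_{w_r}\Phi\le4e^\mu\nabla_{w_{r'}}\Phi$ for all $r,r'$, and the fixed point equation gives $w_{r'}\ge(4e^\mu)^{-2/(p_w-1)}w_r$.

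Since $f_r(x^i)\le\xi_1$, we get $\mu\le2\xi_1(\log4+\mu)/(p_w-1)$. The upper left block of $A$ has spectral radius $4K\xi_1/(p_w-1)<1$. Thus $2K\mu\le\log4+\mu$. ∎

*Proof of Theorem 2.* Let $H$ be the conditional entropy in the statement, and put $E(w,u)=\frac1n\sum_i\mathrm{KL}(\eta_i\|\pi_i)$. Since $\sum_r(Y_{ir}-\eta_{ir})=0$, we have

$$\Phi=\Psi-E-H+\epsilon\|u\|_1,\qquad\Psi=\frac1n\sum_{i,r}(1+Y_{ir}-\eta_{ir})f_r(x^i)+\epsilon\sum_{r,l}w_{rl}.\tag{11}$$

The function $\Psi$ is linear in $w$ and has nonnegative coefficients.

*Step 1: a critical point of $\Psi$ for $\rho_w=1$.* Let $\zeta^{(l)},v^{(l)}$ solve (4) with $\beta=\alpha_l-1$ and $s=1/(p_u-1)$. For numbers $t_l>0$, let $u^0$ have rows $t_l\zeta^{(l)}$. On an unlabelled colour $C$, the hidden activations form the vector $h_C=\big((t_lv^{(l)}_C)^{\alpha_l}\big)_l$. As $\sum_{i\in C}(Y_{ir}-\eta_{ir})=0$, we have at $u^0$

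$$\nabla_{w_r}\Psi=\gamma:=\epsilon\mathbf 1+\frac1n\sum_C|C|\,h_C\qquad\text{for every }r.$$

Let every row of $w^0$ be the unit vector $\bar w$ proportional to $\gamma^{1/(p_w-1)}$. By (4), at $(w^0,u^0)$,

$$\frac{\partial\Psi}{\partial u_{lj}}=\frac Kn\,\alpha_l\bar w_l\,t_l^{\alpha_l-p_u}(u^0_{lj})^{p_u-1}.$$

So the Lagrange conditions hold if, for some $\tau>0$,

$$t_l^{p_u-\alpha_l}\gamma_l^{-1/(p_w-1)}=\alpha_l\tau\qquad\text{for all }l.\tag{12}$$

The left side depends only on $t_l$. The derivative of its logarithm with respect to $\log t_l$ is at least $p_u-\alpha_lp_w/(p_w-1)>0$. Hence (12) defines increasing analytic diffeomorphisms $t_l(\tau)$ of $(0,\infty)$. The map $\tau\mapsto\|u^0\|_{p_u}$ is one too, so each $\rho_u$ corresponds to exactly one $\tau$.

*Step 2: this point is the unique maximizer of $\Psi$.* We use a power substitution, as Baratchart, Berthod and Pottier [3] do for positive generalized polynomials. Let $\kappa=1/p_w+\|\alpha\|_\infty/p_u<1$, and take $c=(w^{\kappa p_w},u^{\kappa p_u})$ as coordinates.

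Each $v_{li}^{\kappa p_u}$ is concave in $c$, being a multiple of a weighted power mean of order $1/(\kappa p_u)\le1$. Thus $w_{rl}v_{li}^{\alpha_l}$ is a product of powers of nonnegative concave functions. Its exponents sum to $1/(\kappa p_w)+\alpha_l/(\kappa p_u)\le1$, so it is concave. Hence $\Psi$ is concave in $c$.

At our critical point $c^0$, the gradient in each block is a positive multiple of $(c^0)^{1/\kappa-1}$. Each block lies on an $\ell_{1/\kappa}$-sphere. By Hölder's inequality, $\langle\nabla_c\Psi(c^0),c-c^0\rangle<0$ for every feasible $c\ne c^0$. This proves the claim. Denote the maximum by $\Psi_0$.

*Step 3: generically, $\gamma$ and the $N$ vectors $h_C$ are linearly independent.* Since $\epsilon>0$, we may replace $\gamma$ by $\mathbf 1$. After dividing the $l$-th coordinates by $t_l^{\alpha_l}$, the vectors become $(t_l^{-\alpha_l})_l$ and $\big((v_C^{(l)})^{\alpha_l}\big)_l$.

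The latter $N$ vectors do not depend on $\tau$. For almost every $p_u$, Proposition 1 shows that the determinant of their first $N$ coordinates is a nonzero analytic function of $\alpha$. So, for almost every $\alpha$, they span a subspace of dimension $N<n_1$.

By (12), $t_l^{-\alpha_l}$ is asymptotic to a positive multiple of $\tau^{-\alpha_l/(p_u-\alpha_l)}$ as $\tau\to0$. For distinct $\alpha_l$ these rates differ. Thus the analytic curve $\tau\mapsto(t_l^{-\alpha_l})_l$ lies in no proper subspace, and it meets the given one for only countably many $\tau$. The exceptional hyperparameters form a relatively closed set, which is null by Fubini's theorem.

*Step 4: comparison.* Fix strictly positive probability vectors $\tilde\eta_i$ that are constant on the unlabelled colours. By Step 3 there are vectors $\delta_r$ with

$$\langle\delta_r,\gamma\rangle=0,\qquad\langle\delta_r,h_C\rangle=\log\tilde\eta_{ir}\quad(i\in C).$$

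The first condition says that $\delta_r$ is tangent to the unit sphere at $\bar w$. Rescaling $\rho_w\bar w+\delta_r$ to norm $\rho_w$ therefore gives

$$\tilde w_r=\rho_w\bar w+\delta_r+O(1/\rho_w),$$

which is positive for large $\rho_w$. At $(\tilde w,u^0)$ we have $\Psi=\rho_w\Psi_0+o(1)$ and $\pi_i\to\tilde\eta_i$. Comparing any maximizer $(w^*,u^*)$ with this point in (11) yields

$$\big[\rho_w\Psi_0-\Psi(w^*,u^*)\big]+E(w^*,u^*)\le\frac1n\sum_i\mathrm{KL}(\eta_i\|\tilde\eta_i)+\epsilon\big(\|u^*\|_1-\|u^0\|_1\big)+o(1).$$

Both terms on the left are nonnegative, and the right side is bounded. So $\Psi(w^*/\rho_w,u^*)\to\Psi_0$. By compactness and Step 2, $u^*\to u^0$. Consequently

$$\limsup_{\rho_w\to\infty}E(w^*,u^*)\le\frac1n\sum_i\mathrm{KL}(\eta_i\|\tilde\eta_i).$$

Letting $\tilde\eta\to\eta$ gives $E\to0$, and Pinsker's inequality gives $\pi_i\to\eta_i$. The loss converges to $H$ because $\eta_{iy_i}>0$. ∎

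## 5 Examples

**Normalized data.** Suppose that $X$ has constant row sums and constant column sums, and that all classes have the same size. Then $d_c=K_c=1$. By Theorems 1 and 3, the trained network has $f_1=\dots=f_K$ for every width, depth and choice of hyperparameters in $\Omega$ or $\Omega_T$. For $n\ge4$, this includes a generic doubly stochastic matrix. Such a matrix has distinct entries, so the data have no permutation symmetry. It is also invertible, so every labelling is linearly separable.

**Generic data.** If the row sums of $X$ are distinct, every sample has its own colour. By Theorem 2, the globally optimal network with $n+1$ hidden units, generic hyperparameters and large $\rho_w$ classifies every labelling correctly. This happens despite the nonnegative weights and the additional output term in (1).

**Many rounds of refinement.** Let $x^i=e_i+e_{i+1}\in\mathbb R^{n+1}$. All row sums agree, and colour refinement works inward from the two ends. After a number of rounds proportional to $n$, it reaches the unlabelled colours $\{i,n+1-i\}$. In the setting of Theorem 2, the loss tends to zero exactly when the sequence of labels is a palindrome.

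Theorems 1–3 are qualitative. They give no lower bound on the nonzero singular values of the weight matrices, and no estimate of how large $\rho_w$ must be to fit a given labelling.
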